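# Learning to Stabilize Beyond Linearity: An Impossibility Theorem and the Sharp Worst-Case Sample Exponent for Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The end-to-end stabilization guarantees for bilinear systems in the tutorial of Sattar et al. (2026) allow noise in the data but not in the closed loop. We determine how much is lost when the noise stays on. Throughout, the state is observed, the inputs are unconstrained, and the noise is additive and standard Gaussian. The learner collects $T$ offline transitions from states and inputs of norm at most one, and may then adapt online forever. We call a family of systems *$p$-stabilizable* if, when the parameters are known, a feedback law and a polynomially bounded Lyapunov function control the $p$-th moments of the state, the input and the regressors.

For every $p>1$ we construct a $p$-stabilizable bilinear family, with four states, one input and two unknown parameters, on which every controller diverges exponentially with positive probability. This holds for every $T$ and almost every parameter. For $p<2$ the probability can be made one. For $p\ge2$ the minimax expected regret is exponential in the horizon. For $p>2$, a certainty-equivalent controller stabilizes any $p$-stabilizable family with probability $1-\delta$ from $(1/\delta)^{2/(p-2)+o(1)}$ samples, and this exponent is optimal in the worst case over such families.

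## 1 Introduction

For linear systems, learning and stabilization fit together well. A stabilizing gain tolerates a fixed amount of model error, so $O(\log(1/\delta))$ samples yield a controller that keeps the noisy closed loop stable with probability $1-\delta$ (Dean et al., 2020). Stabilization can also be learned online (Faradonbeh et al., 2019), and the regret can be made sublinear (Abbasi-Yadkori and Szepesvári, 2011). The constants may be exponential in the dimension (Tsiamis et al., 2022), but high confidence is cheap.

Sattar et al. (2026) carry much of this theory over to bilinear systems. Under uniform stability, their Theorem 5.2 identifies a fully observed bilinear system with a sample size logarithmic in $1/\delta$. Their §7, following Chatzikiriakos et al. (2024), turns such error bounds into controllers for the noise-free dynamics. Their §9 asks for the next step: guarantees under process noise, online stabilization of unknown bilinear dynamics, and regret bounds.

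We show that this step is impossible in the form that holds for linear systems, and we find what replaces it. The answer depends on the order $p$ of the moments that can be controlled when the parameters are known (Definition 1.2). In the setting of §1.2, we prove the following.

1. For every $p>1$ there is a $p$-stabilizable family on which every controller diverges with positive probability, for almost every parameter and after any finite amount of data. For $p<2$, there is one on which this probability is one.
2. For every $q>p\ge2$ there is a $p$-stabilizable family on which the divergence probability after $T$ samples, averaged over the parameter, is at least $cT^{1-q/2}$.
3. For every $p$-stabilizable family and every $p'\in(2,p)$, a certainty-equivalent controller fails with probability at most $CT^{1-p'/2}$.

The hard families are easy to identify, and without noise a single linear feedback drives all their members to the origin. They have one large open-loop eigenvalue, and their stabilization uses unbounded inputs.

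### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The symbol $\lesssim$ hides absolute constants only. Constants $c,C>0$ may depend on the family and on the exponents in a statement. They never depend on the controller, the sample size, the time or the true parameter. "Almost every parameter" refers to Lebesgue measure.

### 1.2 Setting

A *bilinear family* is a collection of systems
$$
x_{t+1}=f_\theta(x_t,u_t)+w_t,\qquad f_\theta(x,u)=A_0(\theta)x+\sum_{k=1}^{d_u}(u)_kA_k(\theta)x+B(\theta)u, \tag{BDS}
$$
with $x_0=0$ and $w_t\sim\mathcal N(0,I_{d_x})$ i.i.d. The parameter $\theta$ lies in a known closed ball $\Theta$. The map from $\theta$ to the matrices is known, affine and injective. We can therefore write
$$f_\theta(x,u)=f_0(x,u)+\Phi(x,u)\theta,$$
and we call $\Phi$ the *regressor*.

**Definition 1.1 ($T$-sample controller).** A $T$-sample controller, $T\ge1$, first chooses $T$ pairs $(x,u)$ with $\|x\|,\|u\|\le1$, possibly adaptively. For each pair it observes $f_\theta(x,u)$ plus fresh $\mathcal N(0,I)$ noise. It then runs (BDS), choosing each $u_t\in\mathbb R^{d_u}$ as a Borel function of these data and of $x_0,\dots,x_t$. All its choices may also depend on an independent random seed.

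A purely online algorithm is a controller that ignores its offline data. We write $\mathbb P_\theta$ for the law of the whole experiment. The events of *stabilization* and *divergence* are
$$
\mathcal S=\Big\{\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(\|x_t\|^2+\|u_t\|^2\big)<\infty\Big\},\qquad
\mathcal D=\big\{\|x_t\|\ge2^t\text{ for all large }t\big\}.
$$

**Definition 1.2 ($p$-stabilizability).** Let $p>1$. A bilinear family is $p$-stabilizable if there are Borel maps $(\theta,x)\mapsto k_\theta(x),V_\theta(x)$ and constants $\rho\in(0,1)$ and $C_0,\ell>0$ such that, for all $\theta\in\Theta$ and all $x$,
$$
1+\|x\|+\|k_\theta(x)\|+\|\Phi(x,k_\theta(x))\|\le V_\theta(x)\le C_0(1+\|x\|)^\ell, \tag{1.1}
$$
$$
\big\|V_\theta\big(f_\theta(x,k_\theta(x))+w\big)\big\|_{L^p}\le\rho V_\theta(x)+C_0,\qquad w\sim\mathcal N(0,I). \tag{1.2}
$$

This is a geometric drift condition. It implies that the feedback $u_t=k_\theta(x_t)$ achieves $\sup_t\mathbb E_\theta(\|x_t\|^p+\|u_t\|^p)<\infty$.

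**Remark 1.1.** Since $\Phi$ is at most bilinear, the regressor term in (1.1) costs at most a factor two in $p$. If $V_\theta$ satisfies the definition without that term for some $p>2$, then a multiple of $V_\theta^2$ satisfies the full definition with exponent $p/2$.

### 1.3 Overview

Part I constructs the hard families (§2) and states the lower bounds (§3). Part II gives the matching upper bound (§4). The proofs are in the appendices.

# Part I: Lower Bounds

## 2 A Bilinear Family with a Hidden Input Gain

### 2.1 Construction

Let $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$, $u\in\mathbb R$ and $\theta\in\mathbb R^2$. Let $J$ be the rotation of the plane by a right angle. Consider
$$
\begin{aligned}
s_{t+1}&=\lambda s_t+u_t\,(b+y_t-\theta^\top z_t)+w^s_t,\\
y_{t+1}&=\theta^\top\big(\tfrac12I+\epsilon u_tJ\big)z_t+w^y_t,\\
z_{t+1}&=\big(\tfrac12I+\epsilon u_tJ\big)z_t+w^z_t,
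\end{aligned}
\qquad\Theta=\{\|\theta\|\le\nu\}. \tag{BDS-HG}
$$
This is a bilinear family. Its *input gain* and the conditional mean of $z_{t+1}$ are
$$g_t=b+y_t-\theta^\top z_t,\qquad m_t=(\tfrac12I+\epsilon u_tJ)z_t .$$
Two identities are used throughout:
$$
g_{t+1}=b+w_t^y-\theta^\top w_t^z,\qquad \|m_t\|^2=(\tfrac14+\epsilon^2u_t^2)\|z_t\|^2. \tag{2.1}
$$

**Assumption 2.1 (Choice of constants).** Exponents $1<p<q$ with $q\ge2$ are given. Fix $r\in(p,q)$ and $a\in(1,\min\{2,p\})$. Fix $\nu\in(0,1]$ so small that
$$r_\nu:=a+\frac{r-a}{1+\nu^2}>p .$$
Set
$$\epsilon=\lambda^{-a},\qquad b=\sqrt{2(r-a)\log\lambda},$$
where $\lambda$ is sufficiently large in terms of $p,q,r,a,\nu$. In particular, $b^2\ge20$.

With these choices $\lambda\epsilon\ll1\ll\lambda^2\epsilon$, and $\epsilon e^{-b^2/2}=\lambda^{-r}$.

### 2.2 Stabilization with Known Parameters

A controller that knows $\theta$ can compute $g_t$ and cancel the unstable mode whenever the gain is not too small.

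**Proposition 2.1 (Known parameters).** Under Assumption 2.1, the family (BDS-HG) is $p$-stabilizable with the feedback
$$k_\theta(x)=\begin{cases}-\lambda s/g,&|g|\ge\epsilon,\\ 0,&|g|<\epsilon,\end{cases}\qquad g=b+y-\theta^\top z .$$

The proof is in Appendix A.

**Remark 2.1 (The noise-free problem needs no data).** If $w_t=0$, then $g_t=b$ for $t\ge1$. From any initial state and for every $\theta$, the feedback $u_t=-\lambda s_t/b$ gives $s_t=0$ for $t\ge2$. The other coordinates then decay geometrically.

**Remark 2.2 (Why learning fails, informally).** An attempt to cancel $s_t$ leaves $\lambda s_t$ times the relative error in $g_t$. That error is governed by the uncertainty in $\theta^\top z_t$. A large input measures $\theta^\top z_t$ very accurately. However, it also stretches $z_t$ and turns it by nearly a right angle. The next gain therefore depends on a functional of $\theta$ that has not been measured at the new scale, and the controller must spend a step measuring it. Two steps cost a factor $\lambda^2$, while a cancellation recovers only a factor of about $\epsilon$.

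### 2.3 Notes

That a random input gain can prevent stabilization is the uncertainty threshold principle of Athans et al. (1977). Ranade and Sahai (2019) quantify it through control capacity. In those models the gain is hidden by assumption. Here it is a function of the observed state and of a constant, identifiable parameter, and the work lies in showing that it stays hidden under every learning strategy. The polynomial tails behind our rates come from products of random factors, a mechanism familiar from Kesten (1973).

## 3 Impossibility of Learning to Stabilize

### 3.1 Lower Bound on the Probability of Divergence

**Theorem 3.1 (Divergence under every controller).** Consider the $p$-stabilizable family (BDS-HG) under Assumption 2.1. For every $T\ge1$ and every $T$-sample controller:

**(a)** $\mathbb P_\theta(\mathcal D)>0$ for almost every $\theta\in\Theta$.

**(b)** If $q=2$, then $\mathbb P_\theta(\mathcal D)=1$ for almost every $\theta\in\Theta$.

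**(c)** If $q>2$, then
$$\frac1{\operatorname{vol}(\Theta)}\int_\Theta\mathbb P_\theta(\mathcal D)\,d\theta\ \ge\ c\,T^{1-q/2}.$$

Parts (a) and (b) remain true if the offline states and inputs may have any size.

By (a), the parameters that any one controller stabilizes almost surely form a null set. The next two corollaries concern regret minimization, and identification followed by the design of a fixed feedback.

**Corollary 3.1 (Exponential regret).** In the setting of Theorem 3.1, let $p\ge2$. The feedback $k_\theta$ has expected quadratic cost at most $CN$ over $N$ steps. In contrast, for each $T$ there is $c_T>0$ such that every $T$-sample controller satisfies
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|x_N\|^2\ge c_T4^N\qquad\text{for all }N\ge1.$$
The constant does not depend on the controller, so knowing the horizon does not help.

**Corollary 3.2 (Identification followed by a fixed design).** In the setting of Theorem 3.1, suppose that the controller uses its offline data to select a locally bounded feedback $k$, and then applies $u_t=k(x_t)$. Then, for almost every $\theta\in\Theta$, we have $\|x_t\|\to\infty$ with $\mathbb P_\theta$-probability one.

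Corollary 3.2 covers rational feedback laws with positive denominators, the type produced by sum-of-squares synthesis. It does not contradict the guarantees in §7 of Sattar et al. (2026), which concern the noise-free closed loop. It shows that on this family no feedback of that type survives process noise, outside a null set of parameters. All three results are proved in Appendix C.

### 3.2 A Trap and Its Entrance

Fix a $T$-sample controller and an integer $n\ge T$. Draw $\theta\sim\mathcal N(0,I_2)$, and write $\mathbb P$ for the joint law. For the analysis only, let $\xi_1,\xi_2,\dots$ be observations of $\theta$ in independent $\mathcal N(0,I_2)$ noise. The controller never sees them. Define
$$
\mathcal F_t=\sigma(\text{seed},\text{offline data},x_0,\dots,x_t,\xi_1,\dots,\xi_{n+t}),\qquad
\mathcal F_t^-=\mathcal F_{t-1}\vee\sigma(s_t).
$$
Given the past, each observation is affine in $\theta$ with Gaussian noise. Hence the law of $\theta$ given $\mathcal F_t$ is Gaussian, and its precision matrix satisfies
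$$
\Lambda_0=(1+n)I+\sum_{\text{offline}}\Phi^\top\Phi,\qquad
\Lambda_{t+1}=\Lambda_t+I+u_t^2z_tz_t^\top+m_tm_t^\top. \tag{3.1}
$$
Put $R_t=\operatorname{tr}\Lambda_t$ and $Z_t=1+\|m_t\|^2$. Both $Z_t$ and $R_{t+1}$ are $\mathcal F_t$-measurable. Each offline term has trace at most $3$, and $u_t^2\|z_t\|^2\le\epsilon^{-2}\|m_t\|^2$ by (2.1). Therefore
$$
R_0\le7n,\qquad Z_t\le R_{t+1}-R_t\le2\epsilon^{-2}Z_t. \tag{3.2}
$$
The law of $\theta$ given $\mathcal F_t^-$ is also Gaussian, with covariance at most $I/(n+t)$. Let $\mu_t$ be its mean.

The central quantity compares the size of the state with the information collected so far:
$$
X_t=\frac{s_t^2Z_{t-1}}{R_t},\qquad t\ge1.
$$
It is $\mathcal F_t^-$-measurable. The constants in the next two propositions do not depend on $n$.

**Proposition 3.1 (The trap).** Under Assumption 2.1 there is $K\ge1$, depending only on the family, with the following property. Let
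$$\mathcal D_t=\{|s_k|\ge4^{k-t}\text{ for all }k\ge t\}\subseteq\mathcal D .$$
Then, for every $t\ge1$,
$$
\mathbb P(\mathcal D_t\mid\mathcal F_t^-)\ge\tfrac12\qquad\text{on }\{X_t\ge K,\ \|\mu_t\|\le2\}.
$$

**Proposition 3.2 (The entrance).** Under Assumption 2.1, let $\theta\in\Theta$. If $q=2$, then $X_t\ge K$ infinitely often, $\mathbb P_\theta$-almost surely. If $q>2$, then
$$\mathbb P_\theta(X_t\ge K\text{ for some }t\ge1)\ge c\,n^{1-q/2}.$$

Both propositions are proved in Appendix B.

### 3.3 Notes

The closest earlier results concern the limits of feedback for scalar systems with superlinear drift. Guo (1997) showed that $y_{t+1}=\theta y_t^\beta+u_t+w_{t+1}$, with a Gaussian parameter and Gaussian noise, can be stabilized almost surely if and only if $\beta<4$. Xie and Guo (1999) and Li and Lam (2013) obtained the criterion for several parameters. Later work treats irregular growth (Liu and Li, 2018), an unknown exponent (Liu, 2026a), and an unknown input gain (Liu, 2026b). We borrow from this literature the use of a Gaussian prior, which makes the next state conditionally Gaussian.

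The negative results in that line rely on uncontrolled dynamics that grow superlinearly. A bilinear system has no such drift, since every constant input makes it affine. Any superlinear growth comes from the controller's own choices, so a lower bound must also rule out waiting and gradual probing. To our knowledge, Theorem 3.1 is the first impossibility theorem of this kind for bilinear systems. We also know of no counterpart in that literature to the probability-one failure in (b) or to the sharp dependence on prior data in (c).

# Part II: Upper Bounds

## 4 Certainty-Equivalent Stabilization of Bilinear Families

### 4.1 Exploring near the Origin

Consider any $p$-stabilizable family. The following controller learns only from transitions that start in the unit ball, so its estimate is constant during each excursion.

**Algorithm 1.**

1. Draw the $T$ offline pairs independently and uniformly from the product of the two unit balls.
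2. At time $t$, fit $\theta$ by minimum-norm least squares, using the offline transitions and the online transitions $k<t$ with $\|x_k\|\le1$. Let $\hat\theta_t$ be the projection of this estimate onto $\Theta$.
3. If $\|x_t\|\le1$, draw $u_t$ uniformly from the unit ball. Otherwise apply $u_t=k_{\hat\theta_t}(x_t)$.

**Theorem 4.1 (Learning to stabilize).** Suppose that a bilinear family is $p$-stabilizable, and let $2<p'<p$ and $\delta\in(0,1)$. Under Algorithm 1, for every $\theta\in\Theta$, the event $\mathcal S$ holds with probability at least $1-\delta$, provided that
$$T\ge C\,(1/\delta)^{2/(p'-2)}.$$

The proof is in Appendix D. It needs no continuity of $k_\theta$ or $V_\theta$, because Gaussian noise makes the drift condition robust to small errors in the mean.

### 4.2 The Worst-Case Sample Complexity

For a given family, let $T^\star(\delta)$ be the least $T$ for which some $T$-sample controller achieves $\mathbb P_\theta(\mathcal S)\ge1-\delta$ for all $\theta\in\Theta$.

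**Corollary 4.1 (Sharp exponent).** For $p\ge2$,
$$
\sup_{p\text{-stabilizable families}}\ \limsup_{\delta\to0}\frac{\log T^\star(\delta)}{\log(1/\delta)}=\frac2{p-2},
$$
where the right side is $+\infty$ for $p=2$. The supremum is unchanged if it is restricted to four states, one input and two parameters.

*Proof.* For the upper bound, let $p'\uparrow p$ in Theorem 4.1. For the lower bound, $\mathcal D$ and $\mathcal S$ are disjoint. So for each $q>p$, Theorem 3.1(c) gives a family with $T^\star(\delta)\ge(c/\delta)^{2/(q-2)}$. Let $q\downarrow p$. ∎

### 4.3 Notes

Least squares combined with certainty equivalence is classical. The nearest general result is that of Siriya et al. (2025), who obtain probabilistic stability bounds for linearly parameterized systems. They assume bounded inputs and a controller that tolerates a fixed parameter error. By Corollary 3.2, no locally bounded feedback has such a tolerance on (BDS-HG). Theorem 4.1 uses a tolerance that shrinks as the state grows. Sharp polynomial bounds on the probability of ever failing also appear in stochastic approximation with heavy-tailed noise (Li et al., 2026).

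# Part III: Discussion & Conclusion

## 5 Conclusion

For bilinear systems under process noise, stabilizability with known parameters and easy identification do not imply adaptive stabilizability. Four states and one input suffice for a counterexample. In the worst case over $p$-stabilizable families, the logarithmic price of confidence becomes a power with exponent $2/(p-2)$ when $p>2$. Below $p=2$, divergence can be certain.

**Open Questions.** We do not know whether four states is the minimum. Our construction uses unbounded inputs and does not address compact input sets. Finally, Corollary 4.1 is a worst-case statement, and it would be useful to characterize the individual families for which $O(\log(1/\delta))$ samples suffice.

## A Proof of Proposition 2.1

Fix $\theta\in\Theta$ and $x$. Let
$$u=k_\theta(x),\qquad \bar s=\lambda s+ug,\qquad m=(\tfrac12I+\epsilon uJ)z,\qquad x^+=f_\theta(x,u)+w .$$
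Define
$$
\chi(g)=\min\{1,\epsilon/|g|\},\qquad\zeta=\lambda\chi(g)|s|,\qquad W(x)=(1+2\zeta)(1+\|z\|).
$$

**• Step 1) Deterministic bounds.** If $|g|\ge\epsilon$, then $\bar s=0$ and $\epsilon|u|=\zeta$. Otherwise $u=0$ and $|\bar s|=\zeta$. In both cases,
$$
\|m\|\le\tfrac12W(x),\qquad(1+|\bar s|)(1+\|m\|)\le W(x),\qquad\epsilon|u|\le W(x). \tag{A.1}
$$

**• Step 2) Small gains are rare.** The gain at $x^+$ is $g^+=b+w^y-\theta^\top w^z\sim\mathcal N(b,1+\|\theta\|^2)$. Its density on $[-1,1]$ is at most $e^{-(b-1)^2/(2(1+\nu^2))}$. Pick $p_1\in(p,r_\nu)$. We have $\chi\le\epsilon$ outside $[-1,1]$, and $\int_{\mathbb R}\chi^{p_1}=2\epsilon p_1/(p_1-1)$. Hence, as $\lambda\to\infty$,
$$
\mathbb E\chi(g^+)^{p_1}\le\lambda^{-ap_1}+\lambda^{-r_\nu+o(1)}=o(\lambda^{-p_1}),
$$
uniformly in $\theta\in\Theta$. By Hölder's inequality, for large $\lambda$,
$$
\big\|\lambda\chi(g^+)(1+\|w\|)^2\big\|_{L^p}\le\tfrac18. \tag{A.2}
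$$

**• Step 3) Drift.** By (A.1),
$$
\begin{aligned}
W(x^+)&=1+\|m+w^z\|+2\lambda\chi(g^+)\,|\bar s+w^s|\,(1+\|m+w^z\|)\\
&\le1+\|w\|+\tfrac12W(x)+2\lambda\chi(g^+)(1+\|w\|)^2\,W(x).
\end{aligned}
$$
Thus (A.2) gives $\|W(x^+)\|_{L^p}\le\frac34W(x)+C$.

Set $V_\theta(x)=\|x\|+16W(x)/\epsilon$. Since $\|f_\theta(x,u)\|\le|\bar s|+2\|m\|\le2W(x)$,
$$
\|V_\theta(x^+)\|_{L^p}\le(2+12/\epsilon)W(x)+C\le\tfrac78V_\theta(x)+C.
$$
This is (1.2). Finally, $\|\Phi(x,u)\|\le|u|\|z\|+\|m\|\le2\|m\|/\epsilon\le W(x)/\epsilon$. Together with (A.1), this gives (1.1) with $\ell=2$. ∎

## B Proofs of the Trap and Entrance Results

### B.1 A Negative Moment of Gaussian Variables

**Lemma B.1.** If $Y$ is a nondegenerate real Gaussian variable, then $\mathbb E|Y|^{-1/2}\le5(\mathbb EY^2)^{-1/4}$.

*Proof.* Scale so that $\mathbb EY^2=1$. If the standard deviation is at least $1/2$, the density is at most $1$. Otherwise the mean is at distance $d\ge(\sqrt3-1)/2$ from $[-\frac12,\frac12]$, and the density on that interval is at most $1/(d\sqrt{2\pi e})\le1$. In both cases,
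$$\mathbb E|Y|^{-1/2}\le\int_{-1/2}^{1/2}|y|^{-1/2}dy+\sqrt2\le5. \qquad∎$$

### B.2 Proof of Proposition 3.1

For $t\ge1$, both $s_t$ and $z_t$ are nonzero almost surely. Given $\mathcal F_t$, the gain $g_t$ is Gaussian with some mean $\hat g_t$ and with variance $v_t=z_t^\top\Lambda_t^{-1}z_t$. Define
$$
G_t=1+\hat g_t^2+v_t,\qquad H_t=\frac1{\epsilon^2}+\frac{R_t}{\|z_t\|^2},\qquad L_t=\frac1{v_t}+\epsilon H_t,\qquad U_t=\frac{G_tL_t}{s_t^2},
$$
$$
\Psi_t=\Big(\frac{U_t}{(\lambda\epsilon)^2}\Big)^{1/9},\qquad M_t=\frac{\mathbb E[\|\theta\|^2\mid\mathcal F_t]}{b^2}.
$$
Since $v_t\ge\|z_t\|^2/R_t$, we have
$$1\le\epsilon H_t\le L_t\le2H_t. \tag{B.1}$$
We first prove that, whatever input is applied,
$$
\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\tfrac12\Psi_t\qquad\text{on }\{\Psi_t\le1,\ M_t\le1\}. \tag{B.2}
$$
Steps 1–3 take place on this event. For $Y\ge0$, write $[Y]_\alpha=\mathbb E[Y^\alpha\mid\mathcal F_t]^{1/\alpha}$. Note that $[Y+Y']_{1/4}\le8([Y]_{1/4}+[Y']_{1/4})$.

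**• Step 1) Separating the factors.** By (2.1),
$$[G_{t+1}]_1=1+\mathbb E[g_{t+1}^2\mid\mathcal F_t]=2+b^2+b^2M_t\le3b^2 .$$
Given $\mathcal F_t$, the variable $s_{t+1}$ is Gaussian with second moment
$$S_t=1+(\lambda s_t+u_t\hat g_t)^2+u_t^2v_t .$$
Hölder's inequality and Lemma B.1 give
$$
[U_{t+1}]_{1/9}\le[G_{t+1}]_1\,[L_{t+1}]_{1/4}\,[s_{t+1}^{-2}]_{1/4}\lesssim\frac{b^2\,[L_{t+1}]_{1/4}}{S_t}. \tag{B.3}
$$

**• Step 2) How well the next gain can be known.** Apply Lemma B.1 to the component of $z_{t+1}$ along $m_t$. This gives $[\|z_{t+1}\|^{-2}]_{1/4}\lesssim1/Z_t$. By (3.2) and (2.1),
$$
[H_{t+1}]_{1/4}\lesssim\frac1{\epsilon^2}+\frac{R_{t+1}}{Z_t}\lesssim\frac1{\epsilon^2}+\frac{H_t}{\frac14+\epsilon^2u_t^2}. \tag{B.4}
$$
With (B.1), this shows that for every input,
$$
[L_{t+1}]_{1/4}\lesssim H_t\le L_t/\epsilon. \tag{B.5}
$$

Now suppose $u_t\ne0$, and let $e=Jz_t/\|z_t\|$. Then $e^\top z_t=0$ and $e^\top m_t=\epsilon u_t\|z_t\|$. By Cauchy–Schwarz and (3.1),
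$$
\frac1{v_{t+1}}\le\frac{e^\top\Lambda_{t+1}e}{(e^\top z_{t+1})^2}\le\frac{R_t+1+(e^\top m_t)^2}{(e^\top z_{t+1})^2}.
$$
Given $\mathcal F_t$, the variable $e^\top z_{t+1}$ is Gaussian with second moment $1+(e^\top m_t)^2$. So Lemma B.1 gives $[1/v_{t+1}]_{1/4}\lesssim1+H_t/(\epsilon u_t)^2$. Combining this with (B.4) and (B.1),
$$
[L_{t+1}]_{1/4}\lesssim\frac1\epsilon\Big(1+\frac{L_t}{(\epsilon u_t)^2}\Big). \tag{B.6}
$$

**• Step 3) Small and large inputs.** Suppose first that $u_t^2G_t\le\lambda^2s_t^2/4$. Then $|u_t\hat g_t|\le\lambda|s_t|/2$, so $S_t\ge\lambda^2s_t^2/4$. By (B.3), (B.5) and $G_t\ge1$,
$$
[U_{t+1}]_{1/9}\lesssim\frac{b^2}{\lambda^2\epsilon}\,U_t. \tag{B.7}
$$

Suppose instead that $u_t^2G_t>\lambda^2s_t^2/4$. Then $L_t/(\epsilon u_t)^2\le4\Psi_t^9\le4$, so (B.6) gives $[L_{t+1}]_{1/4}\lesssim1/\epsilon$. Minimizing $S_t-1$ over $u_t$ shows that
$$
S_t\ge\frac{\lambda^2s_t^2v_t}{\hat g_t^2+v_t}\ge\frac{\lambda^2}{U_t}.
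$$
Hence (B.3) yields (B.7) in this case too.

Since $a<2$, the factor $b^2/(\lambda^2\epsilon)$ tends to zero as $\lambda\to\infty$. This proves (B.2) for large $\lambda$.

**• Step 4) Escape.** Fix $t\ge1$. Stop the process $2^{k-t}\Psi_k+M_k$, $k\ge t$, when it first exceeds $1$. The stopped process is a nonnegative supermartingale, by (B.2) and because $M_k$ is a martingale. So its conditional probability of ever exceeding $1$ is at most $\Psi_t+M_t$.

If it never exceeds $1$, then $s_k^{-2}\le U_k\le\Psi_k^9\le2^{-9(k-t)}$ for all $k\ge t$, where we used $\lambda\epsilon\le1$. Therefore
$$
\mathbb P(\mathcal D_t^c\mid\mathcal F_t)\le\Psi_t+M_t. \tag{B.8}
$$

**• Step 5) Finalizing the proof.** On $\{\|\mu_t\|\le2\}$ we have $\mathbb E[\|\theta\|^2\mid\mathcal F_t^-]\le5$, and so $\mathbb E[M_t\mid\mathcal F_t^-]\le1/4$.

The noises $w^y_{t-1}$ and $w^z_{t-1}$ are independent of $\mathcal F_t^-\vee\sigma(\theta)$. The computations in Steps 1 and 2 therefore give, on the same event,
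$$
\mathbb E[G_t\mid\mathcal F_t^-]\le3b^2,\qquad
\mathbb E[H_t^{1/4}\mid\mathcal F_t^-]^4\lesssim\frac1{\epsilon^2}+\frac{R_t}{Z_{t-1}}\le\frac{2R_t}{\epsilon^2Z_{t-1}},
$$
where the last step uses $R_t\ge Z_{t-1}$. By (B.1) and Hölder's inequality,
$$\mathbb E[U_t^{1/9}\mid\mathcal F_t^-]^9\lesssim \frac{b^2}{\epsilon^2X_t}.$$
Choose $K$ so large that $X_t\ge K$ forces $\mathbb E[\Psi_t\mid\mathcal F_t^-]\le1/4$. Conditioning (B.8) on $\mathcal F_t^-$ completes the proof. ∎

### B.3 Proof of Proposition 3.2

Fix $\theta\in\Theta$ and work under $\mathbb P_\theta$, so that $g_t$ is $\mathcal F_t$-measurable. Set
$$\bar s_t=\lambda s_t+u_tg_t,\qquad Y_t=\frac{(1+\bar s_t^2)Z_t}{R_{t+1}}.$$
Call a time $t\ge1$ *unlucky* if $|g_t|\le\epsilon$ and $\|z_t\|^2\ge Z_{t-1}$.

**• Step 1) Unlucky times cannot be prevented.** Let $\mathcal E_t$ be the event that
$$
|w_t^s|\ge1,\quad \bar s_tw_t^s\ge0,\quad1\le\|w_t^z\|\le2,\quad m_t^\top w_t^z\ge0,\quad|g_{t+1}|\le\epsilon .
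$$
On $\mathcal E_t$, the time $t+1$ is unlucky and $X_{t+1}\ge Y_t$.

Given $w_t^z$ of norm at most $2$, the gain $g_{t+1}$ is Gaussian with variance $1$ and mean at most $b+2$ in absolute value. Hence, for an absolute constant $c_0>0$,
$$
\mathbb P_\theta(\mathcal E_t\mid\mathcal F_t)\ge\pi_0:=c_0\,\epsilon\,e^{-(b+3)^2/2}=\lambda^{-r-o(1)}.
$$
Since $r<q$, for large $\lambda$ we have
$$\pi_0(\lambda/4)^q\ge4. \tag{B.9}$$

**• Step 2) An unlucky time forces growth.** If $t$ is unlucky, then $\lambda|s_t|\le|\bar s_t|+\epsilon|u_t|$. By (2.1),
$$
(1+\bar s_t^2)Z_t\ge\tfrac14(\bar s_t^2+\epsilon^2u_t^2)\|z_t\|^2\ge\tfrac18\lambda^2s_t^2Z_{t-1}.
$$
Consequently,
$$
Y_t\ge(\lambda/4)^2X_t\qquad\text{if $t$ is unlucky and }R_{t+1}\le2R_t. \tag{B.10}
$$

**• Step 3) A submartingale inequality.** Fix $t_0\ge0$, and define
$$
\tau=\inf\{t>t_0:X_t\ge K\},\qquad\omega_t=\min\Big\{1,\int_{R_t}^{R_{t+1}}x^{-q/2}dx\Big\}.
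$$
Let $Q_t=X_t^{q/2}$ if $t_0<t<\tau$ and $t$ is unlucky, and let $Q_t=0$ otherwise. Then $Q_t\le K^{q/2}$. We claim that there are constants $c_1\in(0,1]$ and $C_1$ such that, for $t\ge t_0$ and on $\{\tau>t\}$,
$$
\mathbb E_\theta\big[Q_{t+1}+C_1\mathbf 1\{\tau=t+1\}\mid\mathcal F_t\big]\ge2Q_t+c_1\omega_t. \tag{B.11}
$$

*Case 1: $Y_t\ge K$ or $R_{t+1}>2R_t$.* If $Y_t\ge K$, then $\tau=t+1$ on $\mathcal E_t$. If $R_{t+1}>2R_t$, then (3.2) gives $R_{t+1}\le4\epsilon^{-2}Z_t$, so $\tau=t+1$ whenever $|s_{t+1}|\ge2\sqrt K/\epsilon$. Either way, the conditional probability of $\{\tau=t+1\}$ is at least
$$\pi_1:=\min\big\{\pi_0,\ \mathbb P(w_t^s\ge2\sqrt K/\epsilon)\big\}>0 .$$
Thus (B.11) holds with $C_1=(2K^{q/2}+1)/\pi_1$.

*Case 2: $Y_t<K$ and $R_{t+1}\le2R_t$.* On $\mathcal E_t$, the variable inside the expectation in (B.11) is at least $Y_t^{q/2}$. So the left side is at least $\pi_0Y_t^{q/2}$. Half of this quantity is at least $2Q_t$, by (B.9) and (B.10). For the other half, $Z_t\ge1$, $q\ge2$ and (3.2) give
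$$
Y_t^{q/2}\ge\frac{Z_t}{(2R_t)^{q/2}}\ge\frac{\epsilon^2(R_{t+1}-R_t)}{2(2R_t)^{q/2}}\ge\frac{\epsilon^2\,\omega_t}{2^{1+q/2}}.
$$
This proves (B.11).

**• Step 4) Summation.** Multiply (B.11) by $\mathbf 1\{\tau>t\}$, take expectations, and sum over $t_0\le t<N$. Since $Q_{t_0}=0$,
$$
\mathbb E_\theta Q_N+C_1\mathbb P_\theta(\tau\le N)\ge\sum_{t_0\le t<N}\mathbb E_\theta Q_t+c_1\mathbb E_\theta\sum_{t_0\le t<\min\{N,\tau\}}\omega_t .
$$
The left side is bounded. So $\sum_t\mathbb E_\theta Q_t$ converges, and $\mathbb E_\theta Q_N\to0$. Letting $N\to\infty$,
$$
C_1\mathbb P_\theta(\tau<\infty)\ge c_1\mathbb E_\theta\Big[\mathbf 1\{\tau=\infty\}\sum_{t\ge t_0}\omega_t\Big]. \tag{B.12}
$$

By (3.2), $R_t\to\infty$. If $q=2$, the sum in (B.12) is infinite, so $\tau<\infty$ almost surely. As $t_0$ is arbitrary, $X_t\ge K$ infinitely often.

If $q>2$, take $t_0=0$. The sum is at least $\min\{1,\frac2{q-2}R_0^{1-q/2}\}\ge c\,n^{1-q/2}$, because $R_0\le7n$. Rearranging (B.12) gives the claim. ∎

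## C Proofs of Main Results in Section 3

We use two observations. First, the covariance of $\theta$ given $\mathcal F_t^-$ is at most $I_2/(n+t)$, so
$$
\mathbb P\big(\|\theta-\mu_t\|>\nu/4\mid\mathcal F_t^-\big)\le e^{-(n+t)\nu^2/32}. \tag{C.1}
$$
Second, $x_0=0$ gives $s_1=bu_0+w_0^s$ and $X_1=s_1^2/(R_0+2)$. In particular, $\theta$ has the same conditional law given $\mathcal F_1^-$ as given $\mathcal F_0$.

### C.1 Proof of Theorem 3.1

**Part (a).** Suppose that the Borel set $\Theta_0=\{\theta\in\Theta:\mathbb P_\theta(\mathcal D)=0\}$ has positive measure. This set does not depend on $n$. As $n$ grows, $\mathcal F_0$ increases to a $\sigma$-field that determines $\theta$. By martingale convergence, for some $n$ the event
$$E=\big\{\mathbb P(\theta\in\Theta_0\mid\mathcal F_0)>\tfrac12,\ \|\mu_1\|\le2\big\}\in\mathcal F_0$$
has positive probability. Since $w_0^s$ is independent of $\mathcal F_0$, so does $E\cap\{X_1\ge K\}$.

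On that event, $\mathbb P(\theta\in\Theta_0\mid\mathcal F_1^-)>1/2$, and Proposition 3.1 gives $\mathbb P(\mathcal D\mid\mathcal F_1^-)\ge1/2$. Hence $\mathbb P(\mathcal D,\theta\in\Theta_0)>0$, which contradicts the definition of $\Theta_0$.

**Part (b).** Take $n=T$. On $\{\theta\in\Theta\}$, (C.1) and the Borel–Cantelli lemma show that $\|\mu_t\|\le2$ eventually, almost surely. By Propositions 3.1 and 3.2, $\mathbb P(\mathcal D\mid\mathcal F_t^-)\ge1/2$ infinitely often. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal D}$. So $\mathcal D$ holds almost surely on $\{\theta\in\Theta\}$. The prior has a positive density, and (b) follows.

Neither (a) nor (b) used the bound $R_0\le7n$, which is the only place where the size of the offline pairs matters.

**Part (c).** Let $\tau=\inf\{t\ge1:X_t\ge K\}$, and define
$$
\mathcal A=\{\|\theta-\mu_t\|\le\nu/4\text{ for all }t\ge1\},\qquad E=\{\tau<\infty,\ \|\mu_\tau\|\le3\nu/4\}.
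$$
By (C.1), $\mathbb P(\mathcal A^c)\le Ce^{-cn}$. By Proposition 3.2,
$$
\mathbb P(E)\ge\mathbb P(\tau<\infty,\|\theta\|\le\nu/2)-\mathbb P(\mathcal A^c)\ge c\,n^{1-q/2}-Ce^{-cn}.
$$
Since $E\cap\{\tau=t\}\in\mathcal F_t^-$, Proposition 3.1 gives $\mathbb P(\mathcal D\cap E)\ge\mathbb P(E)/2$. Moreover, $\theta\in\Theta$ on $E\cap\mathcal A$. Therefore
$$\mathbb P(\mathcal D,\theta\in\Theta)\ge\tfrac12\mathbb P(E)-\mathbb P(\mathcal A^c)\ge c\,n^{1-q/2}$$
for all $n\ge n_\star$, where $n_\star$ depends only on the family. Take $n=\max\{T,n_\star\}\le n_\star T$. The prior density is bounded, so (c) follows. ∎

### C.2 Proof of Corollary 3.1

The cost bound for $k_\theta$ follows from Proposition 2.1. For the lower bound, choose $n\ge T$ so that $e^{-n\nu^2/32}\le\frac14\mathbb P(\|\theta\|\le\nu/2)$.

By (C.1), the event $E=\{\|\mu_1\|\le3\nu/4\}\in\mathcal F_0$ has probability at least $\frac34\mathbb P(\|\theta\|\le\nu/2)$. On $E$ we have $\mathbb P(\theta\in\Theta\mid\mathcal F_1^-)\ge3/4$. Since $R_0+2\le9n$,
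$$\mathbb P(X_1\ge K\mid\mathcal F_0)\ge\mathbb P(w_0^s\ge3\sqrt{Kn}).$$
On $E\cap\{X_1\ge K\}$, Proposition 3.1 gives $\mathbb P(\mathcal D_1,\theta\in\Theta\mid\mathcal F_1^-)\ge1/4$. So $\mathbb P(\mathcal D_1,\theta\in\Theta)$ is at least a positive number depending only on $T$ and the family. On $\mathcal D_1$ we have $\|x_N\|^2\ge16^{N-1}$ for all $N\ge1$. ∎

### C.3 Proof of Corollary 3.2

First let $k$ be deterministic, so that the closed loop is a Markov chain. Let $h(x)$ be the probability that $\|x_t\|\to\infty$ when the chain starts from $x$. By Theorem 3.1(a), $h(0)>0$ for almost every $\theta$. Fix such a $\theta$.

The identity $h(x)=\mathbb E\,h(f_\theta(x,k(x))+w)$ at $x=0$ shows that $h>0$ on a set of positive measure. Since $k$ is locally bounded, the same identity shows that $h$ is bounded away from zero on bounded sets. By Lévy's zero–one law, $h(x_t)\to0$ almost surely on the event $\{\|x_t\|\not\to\infty\}$. On that event the state visits some bounded set infinitely often, so the event is null.

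If $k$ depends on the seed and the offline data, apply this argument to each of their values. Their laws under different parameters are mutually absolutely continuous, so Fubini's theorem gives the claim. ∎

## D Proof of Theorem 4.1

Fix $\theta\in\Theta$ and $\bar p\in(p',p)$. In this appendix, $\mathcal F_t$ is the history up to and including $u_t$, and $n=T+t$.

**• Step 1) The drift condition tolerates small errors.** Let $F\ge0$ be measurable. Then $\mathbb EF(w+\Delta)^{\bar p}=\mathbb E[F(w)^{\bar p}e^{\Delta^\top w-\|\Delta\|^2/2}]$. Hölder's inequality gives
$$
\|F(w+\Delta)\|_{L^{\bar p}}\le e^{\|\Delta\|^2/(2(p-\bar p))}\|F(w)\|_{L^p}. \tag{D.1}
$$
Choose $\eta>0$ such that $\rho_1:=\rho\,e^{\eta^2/(2(p-\bar p))}<1$.

**• Step 2) A repaired closed loop.** The closed loop satisfies
$$x_{t+1}=f_{\hat\theta_t}(x_t,u_t)+\Delta_t+w_t,\qquad\Delta_t=\Phi(x_t,u_t)(\theta-\hat\theta_t).$$
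Define a *repaired* process, driven by the same randomness, in which $\Delta_t$ is replaced by zero whenever $\|x_t\|>1$ and $\|\Delta_t\|>\eta$. If no repair ever occurs, the two processes coincide. From now on we study the repaired process.

Put $V_t=V_{\hat\theta_t}(x_t)$, so that $V_t\ge\max\{1,\|x_t\|+\|u_t\|\}$. If $\|x_t\|>1$, then $\hat\theta_{t+1}=\hat\theta_t$, and (1.2) and (D.1) apply. If $\|x_t\|\le1$, then $x_{t+1}$ has a bounded conditional mean, and the upper bound in (1.1) applies. In both cases, for a constant $C_1$,
$$
\mathbb E[V_{t+1}^{\bar p}\mid\mathcal F_t]^{1/\bar p}\le\rho_1V_t+C_1. \tag{D.2}
$$
Since $V_0\le C_0$, it follows that $\sup_t\mathbb EV_t^{\bar p}\le C$.

**• Step 3) The repaired process has bounded average cost.** By (D.2),
$$\mathbb E[V_{t+1}^2\mid\mathcal F_t]\le\rho_1V_t^2+\frac{C_1^2}{1-\rho_1}.$$
The martingale differences $V_{t+1}^2-\mathbb E[V_{t+1}^2\mid\mathcal F_t]$ are bounded in $L^{\bar p/2}$, and $\bar p/2>1$. Martingale differences bounded in $L^\kappa$ for some $\kappa>1$ have averages that tend to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). Hence
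$$\limsup_{N\to\infty}\frac1N\sum_{t<N}V_t^2\le \frac{C_1^2}{(1-\rho_1)^2},$$
and $\mathcal S$ holds almost surely for the repaired process.

**• Step 4) Persistence of excitation.** Set
$$\rho_2=\frac{1+\rho_1}2,\qquad L=\frac{2C_1}{1-\rho_1},\qquad C_2=\frac{1+C_1}{\rho_2},\qquad N_t=\#\{k<t:V_k\le L\}.$$
By (D.2), $\mathbb E[V_{t+1}\mid\mathcal F_t]$ is at most $\rho_2V_t$ when $V_t>L$, and at most $\rho_2C_2V_t$ always. Thus $V_t\rho_2^{-t}C_2^{-N_t}$ is a supermartingale. Since $V_t\ge1$ and $C_2^{-1}\le\rho_2$, we obtain $\mathbb E\,C_2^{-(T+N_t)}\le C_0\rho_2^{\,n}$. By Markov's inequality, for a small constant $c_2>0$,
$$
\mathbb P(T+N_t\le c_2n)\le Ce^{-cn}. \tag{D.3}
$$

Let $\Gamma_t=\sum\Phi^\top\Phi$, where the sum runs over the transitions used for $\hat\theta_t$. It has at most $n$ terms, all uniformly bounded. Let $\bar\Gamma$ be the mean of $\Phi^\top\Phi$ over the product of the unit balls. Then $\bar\Gamma\succ0$, because $\Phi$ is polynomial and the parameterization is injective.

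Each offline term has mean $\bar\Gamma$. On $\{V_k\le L\}$, the conditional mean of $x_{k+1}$ is bounded, so its conditional density is bounded below on the unit ball. On that event,
$$
\mathbb E\big[\mathbf 1\{\|x_{k+1}\|\le1\}\,\Phi(x_{k+1},u_{k+1})^\top\Phi(x_{k+1},u_{k+1})\mid\mathcal F_k\big]\succeq c\,\bar\Gamma.
$$
The conditional means of the terms of $\Gamma_t$ therefore add up to at least $c\,(T+N_t-1)\bar\Gamma$. Applying the Azuma–Hoeffding inequality to each entry and using (D.3), we obtain
$$\mathbb P(\Gamma_t\succeq c\,nI)\ge1-Ce^{-cn}.$$

**• Step 5) Finalizing the proof.** The transitions used for estimation are never repaired. So when $\Gamma_t\succ0$, the least-squares error equals $\Gamma_t^{-1}\sum\Phi^\top w$. Each coordinate of this sum is a martingale with at most $n$ conditionally Gaussian increments of bounded variance. Projection onto $\Theta$ does not increase the error. Hence, with probability at least $1-Cn^{-p}$,
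$$
\|\hat\theta_t-\theta\|\le C\sqrt{\log(2n)/n}.
$$
By (1.1), a repair at time $t$ requires $V_t\|\hat\theta_t-\theta\|>\eta$. By Step 2 and Markov's inequality, its probability is at most
$$
Cn^{-p}+C\Big(\frac{\log(2n)}n\Big)^{\bar p/2}\le C\,(T+t)^{-p'/2}.
$$
Summing over $t\ge0$ bounds the probability of any repair by $CT^{1-p'/2}$. By Step 3, the true closed loop satisfies $\mathbb P_\theta(\mathcal S^c)\le CT^{1-p'/2}$, which proves the theorem. ∎
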